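# SMALL-VARIANCE LIMIT AND NP-HARDNESS OF THE LINK CAPACITY MULTIPLIERS IN PROBIT STOCHASTIC USER EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multipliers of link capacity constraints, read as tolls or queueing delays, need not be unique in a deterministic user equilibrium (DUE). This paper asks which of them a stochastic user equilibrium (SUE) selects as perception errors vanish, and whether that multiplier can be computed. We assume independent normal link errors, travel times with a positive definite and possibly asymmetric Jacobian, positive elastic demand with negative derivative, and multipliers that are determined by their path sums. As the variance parameter β tends to zero, the SUE multipliers converge to the unique DUE multiplier that lexicographically maximizes the sizes of the smallest errors making each path look shortest. The error is $O(\sqrt{\beta\ln(1/\beta)})$, and this order is attained. The limit can differ from the logit limit, and for other smooth error laws it need not exist. When all paths of the network are available, approximating the probit multipliers is strongly NP-hard, both in the limit and at each fixed $\beta\in(0,1]$. This holds on acyclic networks with one origin-destination pair and two capacity constraints.

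**Key words:** Stochastic user equilibrium; Link capacity constraints; Probit model; Multiplier selection; Computational complexity

## 1. INTRODUCTION

The stochastic user equilibrium (SUE) of Daganzo and Sheffi (1977) relaxes the deterministic user equilibrium (DUE) by letting drivers misperceive travel times. When link flows must stay below given thresholds, both models also produce a multiplier for each constrained link. This is the toll or signal delay that enforces the threshold, and it is often the quantity of main interest to a road authority.

The DUE conditions may leave the multipliers undetermined. If the same traffic crosses two bottlenecks with equal thresholds, only the sum of the two tolls is fixed. Under SUE, a few drivers bypass one bottleneck or the other by mistake, and the tolls must balance these mistakes. The split is then decided by drivers whose share of the traffic vanishes with the error variance.

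### 1.1 Relevant Studies

Larsson and Patriksson (1999) studied the multiplier set of the side-constrained DUE. Hearn and Ramana (1998) chose among equivalent tolls by a secondary objective. Capacity constraints were added to the logit SUE by Bell (1995) and to the general SUE by Meng et al. (2008).

Meng et al. (2014), building on Cantarella (1997), allowed elastic demand and asymmetric travel times. They formulated a monotone variational inequality in the multipliers and solved its probit version by a projection method with Monte Carlo loading. They noted that the multipliers may not be unique, and that their conditions become the DUE conditions at zero variance. They did not examine the limit of the multipliers or the complexity of finding them.

Small-noise limits are best understood for logit. Its path flows tend to the maximum entropy equilibrium (see Li et al., 2024). In linear programming, the corresponding exponential penalty selects the point that lexicographically maximizes the sorted constraint slacks (Cominetti and San Martín, 1994). Auslender et al. (1997) treated other penalties that are sums of functions of single slacks. These results do not cover the present problem: a probit probability depends on how a path overlaps all its competitors, and asymmetric travel times leave no objective to penalize.

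Dokumacı and Sandholm (2011) found the exponential decay rates of probit choice probabilities at given payoffs. The distance governing such rates is the reliability index of Hasofer and Lind (1974). For a path, it is the value of the inverse shortest path problem of Burton and Toint (1992), without sign restrictions. Forcing a given link onto an optimal path is known to be hard under interval data (Chanas and Zieliński, 2002) and when weights may only increase (Ley and Merkert, 2024). None of these studies concerns equilibrium multipliers.

### 1.2 Objective and Contributions

We address two questions: (a) which DUE multiplier, if any, is the limit of the probit multipliers, and (b) can these multipliers be computed efficiently?

Under assumptions (A1)–(A4) below, Proposition 4 shows that the limit exists and identifies it. Proposition 5 gives the rate of convergence. Proposition 6 constructs the limit from the DUE and a list of the paths, without simulation.

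Proposition 8 shows that, when the paths are given implicitly by the network, it is strongly NP-hard even to tell which of two bottlenecks carries the whole toll. To our knowledge, neither the selection rule for probit nor this hardness result has been established before.

Section 2 states the problem, and Section 3 determines the limit. Section 4 treats computation. Section 5 works out an example, and Section 6 concludes.

## 2. PROBLEM DESCRIPTION

### 2.1 Notation and Assumptions

Let $G=(N,A)$ be a network and $W$ its set of origin-destination (OD) pairs. Pair $w$ has a non-empty set $R_w$ of simple paths, and $R$ is the disjoint union of these sets. Path $k$ has link incidence vector $\delta_k\in\{0,1\}^A$, and we write $\lambda_k(c)=\delta_k^Tc$. Paths are compared only within their own OD pair.

Each link of a non-empty set $\bar A\subseteq A$ has a threshold $H_a>0$. Vectors indexed by $\bar A$ are extended by zeros to $A$. We assume the following.

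**(A1)** The travel time vector $t(v)$ is non-negative and continuously differentiable for $v\ge0$. Its Jacobian is positive definite but need not be symmetric.

**(A2)** Each demand function $D_w:\mathbb R\to(0,\infty)$ is continuously differentiable, has $D_w'<0$, and tends to zero at $+\infty$.

**(A3)** The link perception errors $\xi_a\sim N(0,\beta t_a^0)$ are independent. Here $t_a^0>0$ is the free-flow time and $0<\beta\le1$.

**(A4)** If $d\in\mathbb R^{\bar A}$ and $\lambda_k(d)=0$ for all $k\in R$, then $d=0$.

Assumptions (A2) and (A3) cover the exponential demand and the error model used in the computations of Meng et al. (2014). Assumption (A4) only excludes toll changes that no driver could notice.

For link costs $c$, let $p_k(c)$ be the probability that $k$ is shortest under $c+\xi$. Ties have probability zero. The satisfaction of pair $w$ is $S_w(c)=\mathrm E\min_{k\in R_w}\lambda_k(c+\xi)$. Besides the Euclidean norm $|\cdot|$, we use the dual pair of norms

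$$\|z\|^2=\sum_{a\in A}z_a^2/t_a^0,\qquad \|g\|_*^2=\sum_{a\in A}t_a^0g_a^2 .$$

### 2.2 Generalized SUE and DUE Conditions

The unknowns are path flows $f$, OD costs $\pi$ and multipliers $u\in\mathbb R^{\bar A}$. Both models require

$$v=\sum_{k\in R}f_k\delta_k,\qquad q_w=\sum_{k\in R_w}f_k=D_w(\pi_w),\tag{1}$$

$$u_a\ge0,\qquad v_a\le H_a,\qquad u_a(H_a-v_a)=0,\qquad a\in\bar A.\tag{2}$$

Put $c=t(v)+u$, and call $s_k=\lambda_k(c)-\pi_w$ the excess of path $k\in R_w$. The generalized SUE conditions of Meng et al. (2014) are (1), (2) and

$$\pi_w=S_w(c),\qquad f_k=q_w\,p_k(c).\tag{3}$$

The generalized DUE conditions are (1), (2) and

$$f_k\ge0,\qquad s_k\ge0,\qquad f_ks_k=0.\tag{4}$$

A superscript $\beta$ denotes an arbitrary solution of (1)–(3). Constants in $O(\cdot)$ may depend on the instance, but not on $\beta$ or on the solution chosen.

## 3. MATHEMATICAL MODEL OF THE LIMIT

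We begin with the flows. The arguments here are standard, and existence follows the truncation idea of Meng et al. (2014).

**PROPOSITION 1.** *Solutions of (1)–(3) exist and are bounded uniformly in $\beta\in(0,1]$. Their cluster points as $\beta\to0$ are DUE solutions. All DUE solutions have the same $v^*$, $q^*$ and $\pi^*$. If $f^*$ is any DUE path flow and $s_k[u]=\lambda_k(t(v^*)+u)-\pi_w^*$, the DUE multipliers form the polytope*

$$U=\{u\ge0:\ u_a=0\text{ if }v_a^*<H_a;\ \ s_k[u]\ge0\text{ for all }k;\ \ s_k[u]=0\text{ if }f_k^*>0\}.\tag{5}$$

**PROOF.** Let $C=\sum_a\sqrt{t_a^0}$. The errors have mean zero, and the error on the chosen path is at most $\sum_a|\xi_a|$ in absolute value. Hence (3) gives

$$s_k\ge0,\qquad \sum_{k\in R_w}p_k(c)\,s_k\le C\sqrt\beta.\tag{6}$$

Suppose that (1) and (3) hold, that $u\ge0$, and that $u_a>0$ only where $v_a\ge H_a$. By (6), $\pi_w\ge-C$, so $q_w\le D_w(-C)$. If $u_a>0$, some path $k\in R_w$ through $a$ has $f_k\ge H_a/|R|$. This bounds $\pi_w$ from above by (A2), and it bounds $s_k$ by (6). Thus $u_a\le\pi_w+s_k\le M_0$ for a constant $M_0$. It follows that $c$ and $\pi$ are bounded too.

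Consider the map that sends $f_k$ to $D_w(S_w(c))p_k(c)$ and sends $u_a$ to the projection of $u_a+v_a-H_a$ onto $[0,M_0+1]$. Brouwer's theorem gives a fixed point. The bound $M_0$ applies to it, so it satisfies (2). By (6), every cluster point satisfies (4).

Any two solutions, of either model, satisfy

$$(f-f')^T(s-s')\ \ge\ (v-v')^T(t(v)-t(v'))-(q-q')^T(\pi-\pi').\tag{7}$$

Indeed, the two sides differ by $(v-v')^T(u-u')$, which is non-negative by (2). For two DUE solutions, the left side equals $-f^Ts'-f'^Ts\le0$. Assumptions (A1) and (A2) then force $v=v'$, $\pi=\pi'$ and $f^Ts'=0$. So every DUE multiplier lies in $U$. Conversely, each point of $U$ forms a DUE solution with $f^*$. Finally, $U$ is bounded because each saturated link lies on a used path. □

With a different constant $C$, this proof applies whenever $\xi/\sqrt\beta$ has a fixed zero-mean law with a density.

### 3.1 Properties of the Reliability Indices

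Define the reliability index of a path, and of a set of paths, by

$$r_k(c)=\min\{\|z\|:\ k\text{ is a shortest path under }c+z\},\qquad r_K(c)=\min_{k\in K}r_k(c),\tag{8}$$

with $r_\emptyset=\infty$. Each $r_k$ is the distance to a closed convex cone, so it is 1-Lipschitz in $\|\cdot\|$. We abbreviate $r_K(t(v^*)+u)$ to $r_K[u]$.

The next estimate is an explicit form of the usual Gaussian large deviation bound.

**PROPOSITION 2.** *For non-empty $K\subseteq R_w$ and $p_K=\sum_{k\in K}p_k$,*

$$\Big|\sqrt{-2\beta\ln p_K(c)}-r_K(c)\Big|\le2\sqrt{\beta|A|}.\tag{9}$$

**PROOF.** If $r_k>0$, the errors that make $k$ shortest lie in a half-space at distance $r_k$ from the origin. Thus $p_k\le e^{-r_k^2/2\beta}$ in all cases. Since $|K|\le2^{|A|}$, we get $r_K^2\le-2\beta\ln p_K+2\beta|A|\ln2$. This gives one side of (9).

For the other side, let $k$ and $z$ attain $r_K$. Path $k$ is shortest whenever $\xi_a\le-|z_a|$ on its links and $\xi_a\ge|z_a|$ on all other links. A standard normal variable exceeds $x\ge0$ with probability at least $(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge e^{-(x+2)^2/2}$. By independence,

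$$-2\beta\ln p_K\le\sum_a\Big(|z_a|/\sqrt{t_a^0}+2\sqrt\beta\Big)^2\le\Big(r_K+2\sqrt{\beta|A|}\Big)^2.\qquad\square$$

A fixed non-zero $d\in\mathbb R^{\bar A}$ divides $R$ into sets $K^+$, $K^0$ and $K^-$, according to the sign of $\lambda_k(d)$. Write $r_\pm=r_{K^\pm}$. Along any sequence $\beta\to0$,

$$d^Tv^\beta\le0\quad\Longrightarrow\quad K^-\ne\emptyset\ \text{ and }\ r_-(c^\beta)\le r_+(c^\beta)+O(\sqrt\beta).\tag{10}$$

To see this, note that $d^Tv^\beta=\sum_kf_k^\beta\lambda_k(d)$ and that every $f_k^\beta$ is positive. So (A4) gives $K^-\neq\emptyset$. The demands have positive limits, so every $p_k$ with $k\in K^+$ is at most a constant times $\max_{l\in K^-}p_l$. Applying (9) to single paths yields (10).

The next proposition shows that the two group indices move in opposite directions along $d$.

**PROPOSITION 3.** *Let $u$ and $u+d$ be distinct points of $U$. Then:*

*(a) $H^Td=0$.*

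*(b) $r_+[u+hd]\ge r_+[u]$ for $0\le h\le1$.*

*(c) If $K^-\ne\emptyset$, then $r_-[u]>0$, and there is $\kappa\in(0,1)$ such that $r_-[u+hd]\le(1-\kappa h)\,r_-[u]$ for $0\le h\le1$.*

**PROOF.** (a) By (5), $H^Td=d^Tv^*=\sum_kf_k^*\lambda_k(d)=0$.

(b) Put $c=t(v^*)+u$. Suppose that $k\in K^+$ is shortest under $c+hd+z$. Under $c+z$, it is no longer than any path outside $K^+$. Hence some path of $K^+$ is shortest under $c+z$.

(c) For $k\in K^-$ we have $s_k[u]>s_k[u+d]\ge0$. Each OD pair has a path of zero excess, so $r_-[u]>0$.

Let $k$ and $z$ attain $r_-[u]$. Under $c+hd+(1-\kappa h)z$, the length of a competitor $l\notin K^-$ minus that of $k$ is at least

$$h|\lambda_k(d)|-\kappa h\,|\lambda_l(z)-\lambda_k(z)|.$$

For small $\kappa$, this is non-negative for all such $l$ and all $h$. Some path of $K^-$ is then shortest. □

### 3.2 The Selected Multiplier

Let $\theta[u]$ list the numbers $r_k[u]$, $k\in R$, in non-decreasing order.

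**PROPOSITION 4.** *Under (A1)–(A4), $\theta$ has a unique lexicographic maximizer $u^*$ on $U$, and $u^\beta\to u^*$ as $\beta\to0$.*

**PROOF.** Let $u\in U$ be the limit of $u^\beta$ along some sequence. Take any other $u'\in U$ and put $d=u'-u$.

If $d_a<0$, then $u_a>0$, so eventually $v_a^\beta=H_a$. Therefore $d^T(H-v^\beta)\ge0$, and Proposition 3(a) gives $d^Tv^\beta\le0$. Passing to the limit in (10),

$$K^-\ne\emptyset,\qquad r_-[u]\le r_+[u].\tag{11}$$

Put $\rho=r_-[u']$ and $J=\{k:r_k[u]\le\rho\}$. By Proposition 3(c) and (11), $\rho<r_-[u]\le r_+[u]$. Hence $J\subseteq K^0$. We claim that

$$r_k[u']\le r_k[u],\qquad k\in J.\tag{12}$$

Let $z$ attain $r_k[u]$. Under $t(v^*)+u'+z$, path $k$ is still no longer than any path in $K^0\cup K^+$. Suppose that some $l\in K^-$ is strictly shorter than $k$. Then $z\ne0$, since $z=0$ would give $s_k[u']=s_k[u]=0\le s_l[u']$. Path $l$ is strictly shorter than every path outside $K^-$, and it remains so when $z$ is scaled down slightly. This gives $r_-[u']<\|z\|\le\rho$, a contradiction. So $k$ remains shortest, and (12) holds.

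By (12), $\theta_i[u']\le\theta_i[u]$ for $i\le|J|$. At $u'$, all paths of $J$ and at least one path of $K^-$ have index at most $\rho$. Hence

$$\theta_{|J|+1}[u']\le\rho<\theta_{|J|+1}[u].$$

Thus $\theta[u]$ is lexicographically larger than $\theta[u']$ for every other $u'\in U$. At most one point has this property. The bounded family $u^\beta$ therefore has a single cluster point. □

The selected toll makes the easiest route choice mistake as hard as possible, then the next easiest, and so on. This is the ordering that defines the nucleolus (Schmeidler, 1969), and (11) plays the role of the criterion of Kohlberg (1971). Using the excesses $s_k$ in place of $r_k$ would give the centre of Cominetti and San Martín (1994).

### 3.3 Rate of Convergence

**PROPOSITION 5.** *Under (A1)–(A4), as $\beta\to0$,*

$$|v^\beta-v^*|+|\pi^\beta-\pi^*|+|u^\beta-u^*|=O(\varepsilon),\qquad\varepsilon=\sqrt{\beta\ln(1/\beta)}.$$

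**PROOF.** It suffices to prove the bound along a subsequence of any given sequence $\beta\to0$. We may therefore assume that $f^\beta\to f^*$ and that the set $I=\{k:f_k^\beta>\beta\}$ is fixed. For $k\in I$, (9) gives $r_k(c^\beta)=O(\varepsilon)$, so $k$ is within $O(\varepsilon)$ of being shortest. With (6), this gives

$$s_k^\beta=O(\varepsilon),\qquad k\in I.\tag{13}$$

In particular, $s_k[u^*]=0$ for $k\in I$.

*Flows and OD costs.* Put $\Delta=|v^\beta-v^*|+|\pi^\beta-\pi^*|$. The non-negative path flows supported on $I$, with link flows $v^*$ and demands $q^*$, form a polyhedron containing $f^*$. The distance to a fixed non-empty polyhedron is at most a constant times the largest violation of its constraints (Hoffman, 1952). So this polyhedron contains a point $\hat f$ with $|f^\beta-\hat f|=O(\Delta+\beta)$.

The triple $(\hat f,\pi^*,u^*)$ is a DUE solution, and $(f^\beta-\hat f)^Ts[u^*]\ge0$. By (7), (A1) and (A2), there is $\mu>0$ such that, for small $\beta$,

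$$\mu\Delta^2\le(f^\beta-\hat f)^Ts^\beta=O\big((\Delta+\beta)\varepsilon\big)+O(\beta).$$

The two terms on the right come from the paths inside and outside $I$. Hence $\Delta=O(\varepsilon)$.

*Multipliers.* Suppose that $|u^\beta-u^*|/\varepsilon\to\infty$ along a subsequence. Passing to a further subsequence, write

$$u^\beta=u^*+hd+o(h),\qquad d\ne0,\quad h\downarrow0,\quad\varepsilon=o(h).$$

We have $s_k[u^\beta]=s_k^\beta+O(\varepsilon)$. By (2), (6) and (13), $u^\beta$ violates the constraints in (5) by only $O(\varepsilon)$. So $d$ satisfies the homogeneous form of every constraint active at $u^*$. After rescaling $d$ and $h$, we may assume that $u^*+d\in U$. Then (11) holds at $u^*$ for this $d$.

If $d_a>0$, then eventually $u_a^\beta>0$ and $v_a^\beta=H_a$. Hence $d^Tv^\beta\ge H^Td=0$. We apply (10) to $-d$ and use $c^\beta=t(v^*)+u^*+hd+o(h)$. Together with (11) and Proposition 3, this gives

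$$r_-[u^*]\le r_+[u^*]\le r_+[u^*+hd]\le r_-[u^*+hd]+o(h)\le(1-\kappa h)\,r_-[u^*]+o(h).$$

This is impossible, because $0<r_-[u^*]<\infty$. □

## 4. SOLUTION ALGORITHM AND COMPLEXITY

### 4.1 A Procedure for Listed Paths

Let $Z\subsetneq R$ contain a shortest path under $c$ for every OD pair. Let $F_w$ be the convex hull of $\{\delta_l:l\in Z\cap R_w\}$. For $k\in R_w\setminus Z$ and $\rho\ge0$, define

$$\psi_k(\rho)=\min_{g\in F_w}\big\{c^Tg+\rho\,\|g-\delta_k\|_*\big\}.\tag{14}$$

Since $\delta_k$ is a vertex of the unit cube, it lies outside $F_w$. So $\psi_k$ is continuous, strictly increasing and unbounded, with $\psi_k(0)\le\lambda_k(c)$.

Some path outside $Z$ is shortest exactly when some $k\notin Z$ is no longer than any of its competitors in $Z$. By the minimax theorem, an error of norm at most $\rho$ can achieve this for $k$ exactly when $\lambda_k(c)\le\psi_k(\rho)$. Therefore

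$$r_{R\setminus Z}(c)\ge\rho\quad\Longleftrightarrow\quad\lambda_k(c)\ge\psi_k(\rho)\ \text{ for all }k\notin Z.\tag{15}$$

This allows us to adapt the nucleolus scheme of Maschler et al. (1979).

**Step 0: (Initialization)** Solve the DUE problem. Set $U_0=U$ and $j=0$.

**Step 1: (Stop check)** If $U_j$ is a single point, stop. Otherwise, let $Z$ be the set of paths for which $\lambda_k$ is constant on $U_j$.

**Step 2: (Bounds)** Form the functions (14) with $c=t(v^*)+u$. They are the same for all $u\in U_j$.

**Step 3: (Reduction)** Find the largest $\rho$ for which the polytope

$$\{u\in U_j:\ \lambda_k(t(v^*)+u)\ge\psi_k(\rho)\text{ for all }k\notin Z\}$$

is non-empty. Call this polytope $U_{j+1}$, increase $j$ by one, and go to Step 1.

Step 3 is a search in one variable. Each trial value requires the convex programs (14) and one linear feasibility test.

**PROPOSITION 6.** *Carried out exactly, the procedure stops at $u^*$ after at most $|\bar A|-1$ reductions.*

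**PROOF.** The set $Z$ contains all used paths, and $Z\ne R$ by (A4). By (15), $U_{j+1}$ is the set of maximizers of $r_{R\setminus Z}$ on $U_j$.

Assume that $u^*\in U_j$, and let $u'$ be another point of $U_j$. For $d=u'-u^*$ we have $K^-\subseteq R\setminus Z$. Let $k$ attain $r_{R\setminus Z}[u^*]$. Either $r_k[u^*]>r_-[u']$, or (12) gives $r_k[u^*]\ge r_k[u']$. In both cases $r_{R\setminus Z}[u^*]\ge r_{R\setminus Z}[u']$. Hence $u^*\in U_{j+1}$.

If each inequality of Step 3 were strict somewhere on $U_{j+1}$, averaging would make all of them strict at one point, and $\rho$ could be increased. So some $\lambda_k$ with $k\notin Z$ is constant on $U_{j+1}$, and the dimension drops. Finally, $\dim U\le|\bar A|-1$ by Proposition 3(a). □

### 4.2 Hardness with Two Capacity Constraints

With one constraint, $U$ is a single point. We now show that two constraints make the problem hard when the paths are not listed.

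We reduce from MAX-CUT, which is NP-complete (Garey et al., 1976). The input is a simple graph with vertices $1,\dots,n$, with $m$ edges and no isolated vertex, and an integer $\chi\in[1,m]$. For $x\in\{\pm1\}^n$, let $\mathrm{cut}(x)$ count the edges $ij$ with $x_i\ne x_j$. The question is whether $\max_x\mathrm{cut}(x)\ge\chi$. Put

$$\alpha_i=\frac{2m}{\deg1+\dots+\deg i},\qquad \ell_i=(n-i+1)(2m+1)-\alpha_i,\qquad B=n(2m+1),\qquad L=1296\,m^2B^3.$$

Table 1 defines an acyclic network from $o_0$ to $o_{n+2}$, which we call the first stage. All its free-flow times are at least 1.

**Table 1.** The first stage. Links are present for each vertex $i$, each edge $ij$ with $i<j$, and each sign $\sigma=\pm1$.

| Link | Free-flow time |
|---|---|
| $o_{i-1}\to(i,\sigma)$ | $\alpha_i$ |
| $(i,\sigma)\to o_i$ | $2m+1-\alpha_i$ |
| feeder $(i,\sigma)\to(ij,\sigma)$ | $L+\ell_i$ |
| feeder $(j,-\sigma)\to(ij,\sigma)$ | $L+\ell_j$ |
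| $(ij,\sigma)\to o_{n+1}$ | $L$ |
| bottleneck $b_1:o_{n+1}\to o_{n+2}$ | $1$ |
| bypass $a_1:o_n\to o_{n+2}$ | $2L+2$ |

Every path through $b_1$ has free-flow time $B+2L+1$. Every path through $a_1$ is longer by exactly 1. The paths through $a_1$ correspond to sign vectors $x$, where path $x$ visits the nodes $(i,x_i)$.

Let $F$ be the polytope of unit flows from $o_0$ to $o_{n+2}$ that avoid $a_1$. Define

$$\Gamma(x)=\min_{g\in F}\|g-\delta_x\|_*^2,\qquad\Gamma_1=\max_x\Gamma(x).$$

By (15), the set of paths through $a_1$ has reliability index $\Gamma_1^{-1/2}$ at the costs $t^0$.

**PROPOSITION 7.** *A rational number $\Gamma_0$ can be computed in polynomial time such that, for all $x$,*

$$0\le\Gamma(x)-\Gamma_0-\frac{2\,\mathrm{cut}(x)}{3L}\le\frac1{3L}.\tag{16}$$

**PROOF.** Let $y\in\mathbb R^{4m}$ be the feeder flows of $g\in F$. They are non-negative and sum to 1. Let $Y_i$ be the total flow on feeders leaving the nodes $(j,\pm1)$ with $j\le i$. Let $\bar y_i$ be the total on feeders leaving $(i,-x_i)$, and let $\omega_i\ge0$ be the flow on $(i,-x_i)\to o_i$.

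On the two links leaving $o_{i-1}$, the entries of $g-\delta_x$ have absolute values $Y_{i-1}+\bar y_i+\omega_i$ and $\bar y_i+\omega_i$. On the two links entering $o_i$, the absolute values are $Y_i+\omega_i$ and $\omega_i$. The choice $\omega_i=0$ is feasible for every $y$, so it is optimal. Hence

$$\Gamma(x)=2L+3+\min_y\{LQ(y)+P_x(y)\}.\tag{17}$$

Here $Q$ is the quadratic form whose matrix has one block $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ for each node $(ij,\sigma)$, and

$$P_x(y)=\sum_{i=1}^n\Big[\alpha_i(Y_{i-1}+\bar y_i)^2+\alpha_i\bar y_i^2+(2m+1-\alpha_i)Y_i^2\Big]+\sum_{\text{feeders }a}(t_a^0-L)\,y_a^2.$$

For every real vector $e$,

$$0\le P_x(e)\le3B\Big(\sum_a|e_a|\Big)^2\le12mB\,Q(e).\tag{18}$$

We expand (17) around the uniform vector $y^0$, whose entries are $1/(4m)$. At $y^0$, the values $Y_i$, $\bar y_i$ and $P_x(y^0)$ do not depend on $x$, and $Y_{i-1}+2\bar y_i=Y_i=1/\alpha_i$. The partial derivative of $P_x$ for a feeder leaving $(i,-x_i)$ therefore exceeds that for a feeder leaving $(i,x_i)$ by $2\alpha_iY_i=2$. By (18) and the Cauchy–Schwarz inequality, all these non-negative partial derivatives are at most $6B$.

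Let $\phi$ be the gradient of $P_x$ at $y^0$ with its mean subtracted. Then $|\phi_a|\le6B$, and

$$\phi_a=\gamma_i-\sigma x_i\quad\text{for a feeder }a\text{ leaving }(i,\sigma).$$

The rational numbers $\gamma_i$ do not depend on $x$ and are computable in polynomial time.

Write $y=y^0+e$, where $e$ has zero sum. Since $Q\mathbf 1=3\cdot\mathbf 1$, the expression minimized in (17) is a constant independent of $x$ plus

$$\phi^Te+LQ(e)+P_x(e).\tag{19}$$

For $L'\ge L$, the unconstrained minimum of $\phi^Te+L'Q(e)$ is $-V(x)/L'$, where

$$V(x)=\tfrac14\phi^TQ^{-1}\phi\le36mB^2.$$

It is attained at $e=-Q^{-1}\phi/(2L')$. This vector has zero sum, and its entries are at most $3B/L\le1/(4m)$ in absolute value, so it is feasible. By (18), the minimum of (19) lies between $-V(x)/L$ and $-V(x)/(L+12mB)$. These two values differ by at most $432m^2B^3/L^2=1/(3L)$.

Finally, node $(ij,\sigma)$ contributes $(\phi_1^2+\phi_2^2-\phi_1\phi_2)/6$ to $V$, with $\phi_1=\gamma_i-\sigma x_i$ and $\phi_2=\gamma_j+\sigma x_j$. Summing over signs and edges,

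$$V(x)=\frac13\sum_{ij}\big(\gamma_i^2+\gamma_j^2-\gamma_i\gamma_j+2+x_ix_j\big)=V_0-\frac23\,\mathrm{cut}(x),$$

where $V_0$ does not depend on $x$. Collecting the constants into $\Gamma_0$ proves (16). □

**PROPOSITION 8.** *Consider probit instances with an acyclic network, one OD pair, all paths available, $t_a(v)=t_a^0+v_a$, demand $D(\pi)=e^{1-\pi/T_0}$, and two constrained links, each with threshold 1. It is NP-hard to distinguish the following two cases:*

*(i) for every $\beta\in(0,1]$, every SUE solution has $u_1=0$ and $u_2\ge1$;*

*(ii) for every $\beta\in(0,1]$, every SUE solution has $u_2=0$ and $u_1\ge1$.*

*This holds with $T_0$ and all $t_a^0$ given as ratios of polynomially bounded integers. The same alternatives hold for the limit $u^*$.*

**PROOF.** *Construction.* Let $\Gamma_2$ be the multiple of $1/(6L)$ nearest to $\Gamma_0+(4\chi-1)/(6L)$. By (16), $\Gamma_1-\Gamma_2\ge1/(12L)$ if a cut of size at least $\chi$ exists. Otherwise $\Gamma_2-\Gamma_1\ge1/(12L)$. Also $|\Gamma_1-\Gamma_2|\le1$, so $\Gamma_2\ge3$ by (17).

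Add a second stage of two parallel links from $o_{n+2}$ to the destination. The bottleneck $b_2$ has free-flow time $(\Gamma_2-1)/2$, and the bypass $a_2$ has free-flow time $(\Gamma_2+1)/2$. Within this stage, $a_2$ has index $\Gamma_2^{-1/2}$ at $t^0$.

The origin is $o_0$. The constrained links are $b_1$ and $b_2$, with multipliers $u_1$ and $u_2$. Assumption (A4) holds, because some path uses either bottleneck without the other.

Let $T$ be the shortest free-flow trip time, and put

$$M=12L+\Big\lceil\sum_at_a^0\Big\rceil,\qquad\eta=M^{-4}.$$

Then $|A|$, $T+1$, $\Gamma_1$, $\Gamma_2$ and the constant $C$ in (6) are all at most $M$. Consequently

$$\big|\Gamma_1^{-1/2}-\Gamma_2^{-1/2}\big|\ge\tfrac12M^{-5/2}>20\eta.\tag{20}$$

We first take $t_a=t_a^0+\eta^4v_a$, $T_0=T+3\eta$ and $\beta\le\eta^4$, and we rescale at the end.

*The costs are close to $t^0$.* By (6), $\pi$ lies at most $\eta$ below the shortest path cost. Hence $\pi>0$ and $q<3$. The congestion terms of all links then sum to at most $3M\eta^4\le\eta$.

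Every path costs at least $T+\min(u_i,1)$, for $i=1,2$. If $u_i>4\eta$, then $\pi>T_0$ and $q<1$, which contradicts the saturation of $b_i$. Therefore $u_i\le4\eta$ and $\|c-t^0\|\le9\eta$.

*One multiplier is zero.* Let $\bar p_i$ be the probability of using $a_i$, so that $v_{b_i}=q(1-\bar p_i)$. A shortest path consists of a shortest path in each stage. Applying (9) and the Lipschitz property to each stage gives

$$\Big|\sqrt{-2\beta\ln\bar p_i}-\Gamma_i^{-1/2}\Big|\le9\eta+2\sqrt{\beta M}\le10\eta.\tag{21}$$

If the required cut exists, (20) and (21) give $\bar p_1>\bar p_2$. Then $v_{b_1}<v_{b_2}\le1$, so $u_1=0$. If it does not exist, the same argument gives $u_2=0$.

*The other multiplier is at least $\eta$.* Suppose that $u_1+u_2<\eta$. Then $\pi\le T+2\eta$, so $q\ge1+\eta/M$. By (21), $\bar p_2\le e^{-1/(8M\beta)}\le8M\eta^4$. Hence

$$v_{b_2}\ge1+\eta/M-24M\eta^4>1,$$

which violates the threshold.

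*Rescaling.* Multiply all times, errors and multipliers, and also $T_0$, by $\eta^{-4}$. The flows do not change, and the congestion slopes become 1. The range $\beta\le\eta^4$ becomes $\beta\le1$, and the positive multiplier becomes at least $\eta^{-3}\ge1$. All numerators and denominators remain polynomially bounded. The statement on $u^*$ follows from Proposition 4. □

Unless P = NP, no polynomial algorithm approximates the multipliers within an additive error below 1/2, or componentwise within any finite factor. Unless NP ⊆ BPP, the same is true of randomized algorithms, including those based on Monte Carlo loading. This holds although the variational inequality of Meng et al. (2014) is monotone and, in these instances, has only two variables.

## 5. NUMERICAL EXAMPLE

Take two stages in series, each consisting of a bottleneck $b_i$ with threshold 1 and a parallel bypass $a_i$. The free-flow times of $b_1,a_1,b_2,a_2$ are $1,8,13,23$. Let $t_a=t_a^0+v_a$ and $D(\pi)=e^{1-\pi/19}$.

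The DUE sends one unit through both bottlenecks, and $U=\{u\ge0:u_1+u_2=3\}$. The two bypasses have excesses $6-u_1$ and $9-u_2$. Their indices are $(6-u_1)/3$ and $(9-u_2)/6$, and the path using both has a larger index than either. Proposition 4 gives $u^*=(2,1)$. Table 2 shows how few drivers decide this split.

**Table 2.** The two bypasses at the costs $t(v^*)+u$

| $u$ | Excesses | Indices | Probabilities at $\beta=0.1$ |
|---|---|---|---|
| $(0,3)$ | 6, 6 | 2, 1 | $1.3\times10^{-10}$, $7.8\times10^{-4}$ |
| $(2,1)$ | 4, 8 | 4/3, 4/3 | $1.2\times10^{-5}$, $1.2\times10^{-5}$ |
| $(3,0)$ | 3, 9 | 1, 3/2 | $7.8\times10^{-4}$, $1.1\times10^{-6}$ |

As in Section 4.2, $\bar p_1>\bar p_2$ forces $u_1=0$, and $\bar p_2>\bar p_1$ forces $u_2=0$. This is true for any error law.

**Logit selects a different point.** On this network, logit choice arises from independent, identically distributed, centred Gumbel link errors, so Proposition 1 applies. At a cluster point with $u_1>0$, the first bypass would have the smaller excess. This would give $\bar p_1>\bar p_2$ and $u_1^\beta=0$ along the sequence, a contradiction. The logit limit is therefore $(0,3)$. It leaves untolled the bottleneck that carries two thirds of the probit toll.

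**The rate in Proposition 5 is attained.** Keep normal errors and change the demand to $e^{1-\pi/31}$. Now $U=\{(6,9)\}$, so both bottlenecks are saturated for small $\beta$. Each bypass then carries $q-1$.

Let $\nu$ be standard normal, and define $z$ by $\Pr(\nu>z)=1-1/q$. The bypasses cost $3\sqrt\beta z$ and $6\sqrt\beta z$ more than their bottlenecks. The demand equation becomes

$$31\ln q+2(q-1)=9\sqrt\beta\;\mathrm E\max(z+\nu,0).$$

Since $q\to1$, we have $z\to\infty$ and $q-1\sim\frac3{11}\sqrt\beta z$. The definition of $z$ then gives $z^2\sim\ln(1/\beta)$. Therefore

$$6-u_1^\beta=3\sqrt\beta z-(q-1)\sim\tfrac{30}{11}\sqrt{\beta\ln(1/\beta)}.$$

**For other smooth errors there may be no limit.** Return to the demand $e^{1-\pi/19}$, and keep normal errors in the second stage. In the first stage use the errors $\sqrt\beta\zeta$ and $\sqrt\beta\zeta'$. Here $\zeta$ and $\zeta'$ are independent, with a common symmetric, smooth, positive density such that, for large $x$,

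$$\Pr(\zeta>x)=\exp\big(-x^{\tau(x)}\big),\qquad\tau(x)=2+\tfrac12\sin\ln\ln x.$$

This tail has a negative derivative, and all moments are finite. By Proposition 1, each bypass costs between 2 and 10 more than its bottleneck for small $\beta$. Moreover,

$$\tfrac12\Pr(\zeta>x)\le\Pr(\zeta-\zeta'>x)\le2\Pr(\zeta>x/2).$$

It follows that

$$-\ln\bar p_1=\beta^{-\tau(\beta^{-1/2})/2+o(1)},\qquad-\ln\bar p_2=\beta^{-1+o(1)}.$$

Along a sequence with $\tau(\beta^{-1/2})=3/2$, we get $u^\beta\to(0,3)$. Along a sequence with $\tau(\beta^{-1/2})=5/2$, we get $u^\beta\to(3,0)$. The flows converge, while the whole toll moves between the two bottlenecks infinitely often.

## 6. CONCLUSIONS

Under (A1)–(A4), vanishing probit errors select one multiplier of the capacity-constrained DUE. It is the lexicographic maximizer of the path reliability indices, and the worst-case order of convergence is $\sqrt{\beta\ln(1/\beta)}$. The selection depends on the tails of the errors, so models with the same limiting flows can prescribe quite different tolls. The same dependence on rare mistakes makes the probit multipliers strongly NP-hard to approximate with only two constraints.

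In the hard instances, the positive multiplier is an inverse-polynomial fraction of the trip time. Proposition 8 therefore leaves open whether the multipliers can be found efficiently to within a fixed percentage of the trip time. Fixed demand and correlated link errors also remain to be treated.
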